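# Sharp makespan asymptotics for multi-round scheduling of divisible workloads on heterogeneous stars

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a divisible load of size $W$ on a fixed heterogeneous star, with a one-port master, positive latencies, and workers that have unlimited buffers and compute while receiving. Periodic schedules are known to come within $O(\sqrt W)$ of the steady-state lower bound on the makespan. We determine the true gap.

Our contributions are (i) a classification of all such platforms: the gap converges, or equals $c\ln W+O(1)$, or equals $c\sqrt W+O(\ln W)$, where we identify the constants $c$ and the last case needs an exact balance between communication and computation; (ii) for each fixed platform outside that last case, an algorithm with additive error $\varepsilon$ and complexity polynomial in $\ln W$ and $1/\varepsilon$; and (iii) two-worker platforms on which no periodic activation order attains the optimal constant $c$. For workers without overlap, we obtain the order of the gap on every platform, and its value up to $O(1)$ outside the balanced case.

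**Keywords:** scheduling, divisible loads, multi-round algorithms, latencies, joint spectral radius

## 1 Introduction

A divisible workload is a computation that can be cut into independent chunks of any sizes [7]. A master holds a load $W$ and ships it, one message at a time, to $p$ different workers. Every message pays a latency. Small chunks let the workers start early and finish together, while large chunks save latencies. A multi-round algorithm must choose the number of messages, their sizes and their destinations.

Beaumont, Legrand and Robert [6] asked how many rounds should be used and how the chunk sizes should evolve. They also noted that the set of active workers might have to change between rounds. They designed a periodic schedule of makespan $W/\rho+O(\sqrt W)$, where $\rho$ is the steady-state throughput. This gives the first-order term of the optimal makespan $T^*(W)$. However, that term does not depend on the latencies, and very different schedules attain it. The questions of [6] are decided by the *excess* $T^*(W)-W/\rho$.

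We determine this excess for every fixed platform with positive latencies, communication-computation overlap and unlimited buffers. There are three classes of platforms, defined in Section 2. The rates $\theta$ and $\kappa$ below are defined in Section 4 and can be computed to any precision.

| Platform | $T^*(W)-W/\rho$ | Messages needed to reach $T^*+O(1)$ |
|---|---|---|
| compute-bound | $E_\infty+o(1)$ | $\Theta(\ln W)$ |
| regular | $\frac1{\rho G_*}\left(\frac1{\theta_A}+\frac1{\theta_S}\right)\ln W+O(1)$ | $\Theta(\ln W)$ |
| critical | $\frac1{\rho G_*}\sqrt{\frac{2(1-r^2)W}{\rho\kappa_A}}+O(\ln W)$ | $\Theta(\sqrt W)$ |

The lower bounds hold for all schedules, whether or not they are organized in rounds. Critical platforms form a set of measure zero, so the square root is the exception.

On a regular platform, we also describe every schedule that is within $O(1)$ of the optimum. It has one phase of geometric growth and one of geometric decay. The long steady phase that one might expect between them never occurs: a bounded number of messages carries 99% of the load.

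Section 2 gives the model and Section 3 reviews earlier work. Section 4 develops the tools, and Section 5 contains the main theorems, including the algorithm with additive error $\varepsilon$. Section 6 evaluates the rates and shows that periodic orders can be suboptimal. We conclude in Section 7.

## 2 Models

We use the model retained in [6], with all $g_i,G_i,w_i$ positive:

1. The master does not compute, and sends one message at a time.
2. Sending a chunk of size $\alpha\ge0$ to $P_i$ takes time $g_i+\alpha G_i$.
3. Processing it takes time $\alpha w_i$, and can begin once the whole chunk has arrived.
4. A worker can store any amount of load. Except in Section 5.5, it can compute while receiving.

A *schedule* is a finite sequence of messages together with a date $T$ by which all the work is done. Its excess is $E=T-W/\rho$, with $\rho$ defined below. The minimum $T^*(W)$ is attained, because latencies bound the number of messages and each order of messages leads to a linear program.

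Let $u_i=G_i/w_i$ be the share of the master's time needed to keep $P_i$ busy. Let $u=(u_i)_i$ and $u(I)=\sum_{i\in I}u_i$.

If $\sum_iu_i<1$, the platform is **compute-bound** and we set $G_*=\infty$. Otherwise, $G_*$ is the smallest number such that $A=\{i:G_i\le G_*\}$ satisfies $u(A)\ge1$. The platform is then **regular** if $u(A)>1$, and **critical** if $u(A)=1$. In all cases, let
$$S=\{i:G_i<G_*\},\qquad N=\{i:G_i>G_*\},\qquad \rho=\sum_{i\in S}\frac{u_i}{G_i}+\frac{1-u(S)}{G_*}.$$
This is the bandwidth-centric solution of [4, 6]: the workers of $S$ are saturated, and those of $N$ are not used. Note that $u(S)<1$.

Throughout, the platform is fixed and $W$ is large. The positive constants $c$ and $C$, which may change from line to line, and those hidden in $O(\cdot)$, depend on the platform. For a vector $b\ge0$, $|b|$ is the sum of its entries and $b_I$ is its restriction to $I$.

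## 3 Related results

### 3.1 Single-round algorithms

Without latencies, workers should be served by increasing $G_i$ [6]. The survey [5] collects the other classical cases. With latencies, Yang, Casanova, Drozdowski, Lawenda and Legrand [16] proved that the problem is NP-hard when the platform is part of the input, even for one round.

### 3.2 Multi-round algorithms

The multi-installment method [7] fixes a cyclic order and a number of rounds, and derives the chunk sizes from a backward recurrence. Yang and Casanova [15] extended it to affine costs. Our "full" messages obey that recurrence, for an arbitrary order. Geometrically growing rounds are the basis of the UMR algorithm [17], which optimizes within a restricted family of schedules.

For a prescribed order, the best sizes solve a linear program, and the order has been sought by enumeration or heuristics [10, 16]. This line of work also observed that a single worker with $G=w$ calls for about $\sqrt W$ messages. Without latencies, the number of rounds has no finite optimum; see [7], and [11] for linear networks. To our knowledge, the $O(\sqrt W)$ bound of [5, 6] has remained the best additive guarantee for general stars. Logarithmic overheads due to decreasing chunks are familiar in loop scheduling [3], where there is no limited bandwidth to share.

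We borrow several ideas from other fields. Our rates are weighted forms of the joint spectral radius [13] and of its minimizing counterpart. Balanced sequences are known to be optimal in some routing problems [1]. Aperiodic optimal matrix products were discovered in [9] and studied further in [8, 12]. Section 6.3 relies on a theorem of [12].

## 4 New results for activation orders

### 4.1 Reading a schedule backwards

Sending a message earlier never hurts, so we assume that the $n$ messages are sent back to back from time $0$. **We number them from the last to the first.** Message $k$ goes to $P_{i_k}$ and lasts $g_{i_k}+a_k$, where $a_k=\alpha_kG_{i_k}$ is its *transmission time*. The *word* of the schedule is $i_1\cdots i_n$.

Let $d\ge0$ be the time between the end of message 1 and $T$. With $e_i$ the unit vectors, put
$$\Gamma_{k,l}=\sum_{k<j\le l}g_{i_j},\qquad s_k=d+\Gamma_{0,k}+\sum_{j\le k}a_j,\qquad b^k=s_ku-\sum_{j\le k}a_je_{i_j}.$$
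We write $\Gamma=\Gamma_{0,n}$ and $t_k=T-s_k$. Thus $s_n=T$, and message $k$ starts at time $t_k$. We call $b^k$ the vector of *credits*.

**Lemma 1.** *All the work can be done by time $T$ if and only if $a_k\le b^{k-1}_{i_k}$ for every $k$.*

*Proof.* A worker meets the deadline if and only if, for each of its chunks, that chunk and all later ones fit between its arrival and $T$. Chunk $k$ arrives at $T-s_{k-1}$. With $i=i_k$, the condition is $\sum_{j\le k,\,i_j=i}a_j/u_i\le s_{k-1}$. □

Write $a_k=\tau_kb^{k-1}_{i_k}$. A schedule is then a free choice of $d\ge0$, of a word, and of *fractions* $\tau_k\in[0,1]$. A message is *full* if $\tau_k=1$. Let $M_i$ be the identity matrix with column $i$ replaced by $u$, so that $M_ib=b+b_i(u-e_i)$. Then
$$b^0=du,\qquad b^k=\big((1-\tau_k)\mathrm{Id}+\tau_kM_{i_k}\big)b^{k-1}+g_{i_k}u.\tag{1}$$
In particular, $0\le b^k\le s_ku$.

Let $x_i$ be the total transmission time to $P_i$. From $W=\sum x_i/G_i$, $T=d+\Gamma+\sum x_i$ and $b_i^n=u_iT-x_i$, we obtain
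$$\rho E=\frac{d+\Gamma}{G_*}+\sum_{i\in S}\Big(\frac1{G_i}-\frac1{G_*}\Big)b_i^n+\sum_{j\in N}\Big(\frac1{G_*}-\frac1{G_j}\Big)x_j.\tag{2}$$
All terms are nonnegative, so $T\ge W/\rho$.

**Lemma 2.** *From a schedule of load $W$ and excess $E$, one obtains for every $\lambda>0$ a schedule of load $\lambda W$ and excess $\lambda E+\max(0,1-\lambda)\Gamma$.*

*Proof.* Multiply every $a_k$ by $\lambda$, and replace $d$ by $\lambda d+\max(0,\lambda-1)\Gamma$. The new value of $s_k$ is at least $\lambda s_k$, so Lemma 1 applies. The new date is $\lambda T+\max(0,1-\lambda)\Gamma$. □

### 4.2 The rate of a set of workers

Fix a nonempty set $I$. In this subsection, words use letters of $I$, and all vectors and matrices are restricted to $I$. Let $\delta=u(I)-1$. The *cost* $g(\omega)$ of a word is the sum of the latencies of its letters. Let $\pi$ be a word containing each letter once, and let $\gamma=g(\pi)$.

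For $\omega=i_1\cdots i_n$, put $M_\omega=M_{i_n}\cdots M_{i_1}$ and
$$V_\omega(b)=\sum_{k=1}^n(M_{i_1\cdots i_{k-1}}b)_{i_k}.$$
This is the total transmission time of full messages along $\omega$, starting from credits $b$, if latencies are ignored. It is linear in $b$, and
$$|M_\omega b|=|b|+\delta V_\omega(b).\tag{3}$$
Let $v(\omega)=1+V_\omega(u)$. Then $1+\delta v(\omega)=|M_\omega u|$, which is positive because no $M_i$ has a zero column. We define the *progress* of $\omega$ by
$$\varphi(\omega)=\frac{\ln(1+\delta v(\omega))}{\delta}\quad(\delta\ne0),\qquad\varphi(\omega)=v(\omega)\quad(\delta=0).$$
It is a positive increasing function of $v(\omega)$, and $|M_\omega u|=e^{\delta\varphi(\omega)}$. The key fact is that progress is additive, up to the insertion of a single round.

**Lemma 3.** *Let $b\ge0$.*

*(a) Deleting letters from $\omega$ does not increase $V_\omega(b)$.*

*(b) $V_\omega(b)\le|b|\,v(\omega)\le V_{\pi\omega}(b)$.*

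*(c) $\varphi(\omega\omega')\le\varphi(\omega)+\varphi(\omega')\le\varphi(\omega\pi\omega')$.*

*Proof.* If $y$ is the vector of amounts already transmitted, the credits are $b+|y|u-y$. A full message to $P_i$ therefore acts by the map $F_i$ that replaces $y_i$ with $b_i+u_i|y|$. Composing these maps along $\omega$ gives $V_\omega(b)=|F_\omega(0)|$.

Each $F_i$ preserves the coordinatewise order. Moreover $F_i(y)\ge y$ along a run, since credits stay nonnegative. Induction along $\omega$ gives (a).

At $y=b$ the credits are $|b|u$, so $|F_\omega(b)|=|b|v(\omega)$. Applying $F_\omega$ to $0\le b\le F_\pi(0)$ gives (b).

Finally, $v(\omega\omega')=v(\omega)+V_{\omega'}(M_\omega u)$. By (b), the number $z=v(\omega)+(1+\delta v(\omega))v(\omega')$ satisfies $v(\omega\omega')\le z\le v(\omega\pi\omega')$. This is (c) when $\delta=0$. Otherwise, use $1+\delta z=(1+\delta v(\omega))(1+\delta v(\omega'))$. □

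We define the *rates* of $I$ by
$$\kappa_I=\sup_\omega\frac{\varphi(\omega)}{g(\omega)+\gamma},\qquad\theta_I=|u(I)-1|\,\kappa_I.\tag{4}$$
By Lemma 3(c), $0<\kappa_I<\infty$. Say that a family of words $(\omega(t))_{t\ge0}$ *has rate* $\kappa'$ if
$$g(\omega(t))\le t,\qquad\varphi(\omega(t))\ge\kappa't-C,\qquad\varphi(\xi)\ge\kappa'g(\xi)-C\ \text{ for every suffix $\xi$ of $\omega(t)$}.$$
Let $\Phi(t)$ be the largest progress of a word of cost at most $t$, and let $\omega_I(t)$ attain it.

**Lemma 4.** *We have $\kappa_I(t-\gamma)\le\Phi(t)\le\kappa_I(t+\gamma)$, and the family $\omega_I(t)$ has rate $\kappa_I$.*

*Proof.* The upper bound follows from (4). For the lower bound, assume $t>\gamma$ and take any word $\xi$. By Lemma 3, $(\xi\pi)^m$ has progress at least $m\varphi(\xi)$. Cut it greedily into pieces of cost at most $t$. Every piece but the last costs more than $t-\gamma$, so
$$m\varphi(\xi)\le\Big(1+\frac{m(g(\xi)+\gamma)}{t-\gamma}\Big)\Phi(t).$$
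Let $m\to\infty$ and take the supremum over $\xi$.

If $\omega_I(t)=\xi'\xi$, then
$$\varphi(\xi)\ge\Phi(t)-\varphi(\xi')\ge\kappa_I(t-g(\xi')-2\gamma)\ge\kappa_I(g(\xi)-2\gamma).\qquad\square$$

In particular, the finite maximum $\Phi(t)/t$ approximates $\kappa_I$ with relative error at most $\gamma/t$.

### 4.3 Arbitrary schedules

Take any schedule, a nonempty set $I$, and indices $k\le l$. For $k<j\le l$, let $q_j=g_{i_j}$ if $i_j\in I$, and $q_j=g_{i_j}+a_j$ otherwise. In (1) restricted to $I$, message $j$ applies its matrix only if $i_j\in I$, and then adds the *source* $q_ju_I$.

The convex combinations in (1) can be expanded as an expectation. Form a random word $\xi$ from $i_{k+1}\cdots i_l$ by deleting the letters outside $I$, and keeping every other letter $i_j$ independently with probability $\tau_j$. Let $\xi_j$ be the part of $\xi$ that comes from positions after $j$. By linearity and independence,
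$$b_I^l=\mathbb E\Big[M_\xi b_I^k+\sum_jq_jM_{\xi_j}u_I\Big],\tag{5}$$
$$s_l-s_k=\mathbb E\Big[V_\xi(b_I^k)+\sum_jq_j\,v(\xi_j)\Big].\tag{6}$$
Let $Z=\sum_j q_j$, and let $V$ be the total transmission time of those messages in the range that go to $I$. Then
$$s_l-s_k=Z+V,\qquad|b_I^l|=|b_I^k|+u(I)Z+\delta V.\tag{7}$$
We write $\Gamma^I_{k,l}$ for the part of $\Gamma_{k,l}$ due to messages to $I$.

**Lemma 5.** *(a) If $u(I)>1$, then*
$$1+s_l\le C\Big(1+s_k+\sum_{j\notin I}x_j\Big)e^{\theta_I\Gamma_{k,l}}.$$
*(b) If $u(I)<1$, then*
$$1+t_k\le C\big(1+t_l+|b_I^n|\big)e^{\theta_I\Gamma^I_{k,l}}\qquad\text{and}\qquad T\le C|b^n_I|e^{\theta_I\Gamma}.$$

*Proof.* By (3) and Lemma 3(b), $|M_\xi b|$ lies between $|b|$ and $e^{\delta\varphi(\xi)}|b|$. Also, $|\delta|\varphi(\xi)\le\theta_I(g(\xi)+\gamma)$.

(a) By (7), $|b_I^l|\ge\delta(s_l-s_k)$. By (5),
$$|b_I^l|\le Ce^{\theta_I\Gamma_{k,l}}\Big(s_k+\sum_jq_je^{-\theta_I\Gamma_{k,j}}\Big).$$
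Since $\Gamma_{k,j}\ge c(j-k)$, the latencies contribute $O(1)$ to the last sum. The transmission times contribute at most $\sum_{j\notin I}x_j$.

(b) Let $\mu=|b_I^k|+u(I)Z$. By (7), $|\delta|V\le\mu$. By (5), $|b_I^l|\ge c\mu e^{-\theta_I\Gamma^I_{k,l}}$. Hence
$$|b_I^k|+s_l-s_k\le C\mu\le C|b_I^l|e^{\theta_I\Gamma^I_{k,l}}.$$
Credits decrease by at most the amounts transmitted, so $|b_I^l|\le|b_I^n|+t_l$. This gives the first claim. For the second, take $k=0$ and $l=n$, and recall that $|b_I^0|=u(I)s_0$. □

**Lemma 6.** *Let $u(I)<1$. If messages $m+1,\dots,n$ are full and follow the word $\omega_I(\ln W/\theta_I)$, then $|b_I^n|\le C(1+s_m/W)$.*

*Proof.* Call this word $\omega$. By (5), the bound $b^m_I\le s_mu_I$, and Lemma 4,
$$|b_I^n|\le s_me^{\delta\varphi(\omega)}+\sum_jg_{i_j}e^{\delta\varphi(\xi_j)}\le\frac{Cs_m}W+C\sum_je^{-\theta_Ig(\xi_j)}.$$
The $\xi_j$ are distinct suffixes of $\omega$, so the last sum is dominated by a geometric series. □

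## 5 Sharp bounds for multi-round algorithms

Let $X=\sum_{j\in N}x_j$ and $Y=|b_S^n|$. When $G_*$ is finite, let $\Delta=\rho G_*E$. If $S$ is empty, then $Y=0$, the words $\omega_S(t)$ are empty, and we set $1/\theta_S=0$.

### 5.1 Regular platforms

Let $K=1/\theta_A+1/\theta_S$.

**Lower bound.** Take any schedule of load $W$, and let $D=d+X+Y$. By (2), $\Delta\ge\Gamma+cD$. If $d>T/2$, then $\Delta=\Omega(W)$.

Otherwise, let $m$ be the last index with $s_m\le T/2$. Then $t_m\ge T/2$. Since $T/2<s_{m+1}\le C(1+s_m)$, we also have $1+s_m\ge cT$. Lemma 5, applied to $A$ between $0$ and $m$ and to $S$ between $m$ and $n$, gives
$$\Gamma_{0,m}\ge\frac{\ln T-\ln(1+D)}{\theta_A}-C,\qquad\Gamma^S_{m,n}\ge\frac{\ln T-\ln(1+D)}{\theta_S}-C.\tag{8}$$
Therefore
$$\Delta\ge K\ln T+\big(cD-K\ln(1+D)\big)-C.\tag{9}$$
The bracket is bounded below, and $T\ge W/\rho$. Hence $\Delta\ge K\ln W-C$.

**Upper bound.** Let $\omega=\omega_A(\ln W/\theta_A+C_0)$. By Lemma 4, the constant $C_0$ can be chosen so that $V_\omega(u_A)\ge G_*W$. Let $\omega'=\omega_S(\ln W/\theta_S)$. We take $d=1$ and the word $\omega\omega'$, with full messages along $\omega'$. Thus $\Gamma\le K\ln W+C_0$.

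If all fractions along $\omega$ are $0$, then (7) for $S$ shows that the load is $O(\ln W)$. If they are all $1$, the load is at least $V_\omega(u_A)/G_*\ge W$. Raise them from $0$ to $1$, one after another, and stop when the load equals $W$.

Now $T\le1+\Gamma+G_*W$, so Lemma 6 gives $Y=O(1)$. Since $X=0$, equation (2) gives $\Delta\le K\ln W+C$. We have proved our main result.

**Theorem 1.** *On every regular platform with overlap,*
$$T^*(W)=\frac W\rho+\frac1{\rho G_*}\Big(\frac1{\theta_A}+\frac1{\theta_S}\Big)\ln W+O(1).$$

By comparison, consider a schedule made of $k$ identical rounds, each with at most one message per worker. Its last round carries a load $W/k\le C(1+d)$, by (1). Hence $\Delta\ge d+ck=\Omega(\sqrt W)$, whatever the period.

The lower bound also forces the shape of all good schedules.

**Theorem 2.** *On a regular platform with overlap, consider any schedules with $T\le T^*(W)+O(1)$. Let $m$ be the last index with $s_m\le T/2$. Then:*

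1. *There are $\Theta(\ln W)$ messages, and the workers of $N$ receive a load $O(1)$.*
2. *Only $O(1)$ of the messages that start before $T/2$ go to workers outside $S$.*
3. *The dates of the messages are geometric from both ends:*
$$\Gamma_{0,k}=\frac{\ln(1+s_k)}{\theta_A}+O(1)\quad(k\le m),\qquad\Gamma_{k,n}=\frac{\ln(1+t_k)}{\theta_S}+O(1)\quad(k\ge m).$$
4. *For $0<\eta<1/2$, some $O(\ln(1/\eta))$ messages carry all but a fraction $\eta$ of the load.*

*Proof.* By Theorem 1 and (9), $D=O(1)$. Since $\Gamma\le\Delta\le K\ln T+O(1)$, both inequalities in (8) are tight up to $O(1)$, and $\Gamma_{m,n}-\Gamma^S_{m,n}=O(1)$. This proves 1 and 2.

For $k\le m$, Lemma 5(a) gives
$$\theta_A\Gamma_{0,k}\ge\ln(1+s_k)-O(1),\qquad\theta_A\Gamma_{k,m}\ge\ln T-\ln(1+s_k)-O(1).$$
The sum of these inequalities is tight up to $O(1)$, hence so is each. For $k\ge m$, argue in the same way with Lemma 5(b) and item 2. This proves 3.

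The messages contained in the first or last $c\eta T$ time units carry at most $\eta W$, if $c$ is small. By 3, the others number $O(\ln(1/\eta))$. □

### 5.2 Critical platforms

Write $\kappa=\kappa_A$, and let $\pi$ and $\gamma$ refer to $A$. Let $r=G_*/\min_{j\in N}G_j<1$, with $r=0$ if $N$ is empty. We shall use the identity
$$\big(L+(1-r)h\big)^2=(1-r^2)(L^2+2hL)+\big(rL-(1-r)h\big)^2.\tag{10}$$

**Lower bound.** Given a schedule, put $h=d+X$ and $L=\Gamma+\gamma$. By (2), $\Delta+\gamma\ge L+(1-r)h$. Apply (6) to $A$ between $0$ and $n$. Since $v(\xi)\le\kappa(g(\xi)+\gamma)$ and $\sum_jg_{i_j}\Gamma_{j,n}\le\Gamma^2/2$,
$$T\le\kappa\Big(dL+\sum_jq_j(\Gamma_{j,n}+\gamma)\Big)\le\kappa\Big(hL+\frac{L^2}2\Big).\tag{11}$$
Together with (10) and $T\ge W/\rho$, this gives
$$\Delta+\gamma\ge\Delta_0:=\sqrt{2(1-r^2)W/(\rho\kappa)}.$$

**Upper bound.** Now choose $L>0$ and $h\ge0$ with $rL=(1-r)h$ and $\kappa(hL+L^2/2)=W/\rho$. Both are $O(\sqrt W)$, and $L+(1-r)h=\Delta_0$ by (10). We take $d=0$ and three phases, listed backwards in time.

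*Phase 1, omitted if $h=0$.* Let $j\in N$ have the smallest $G_j$. Repeat the word $\pi j$ with full messages until the total $y$ transmitted to $P_j$ reaches $h$, truncating the last message.

By (7), we have $|b_A|\ge y$ throughout. By (6) and Lemma 3(b) for the empty word, each round $\pi$ lasts at least $y+\gamma$. It therefore raises the credit of $P_j$ by at least $u_j(y+\gamma)$. Each complete repetition multiplies $y+\gamma$ by at least $1+u_j$. So the phase has $O(\ln W)$ messages, and ends with $|b_A|\ge h$.

*Phase 2.* Send full messages along $\pi\omega$, where $\omega=\omega_A(L)$. By (4) and Lemma 4, $g(\omega)=L-O(1)$. By (6) and Lemmas 3(b) and 4, the phase lasts at least
$$h\,v(\omega)+\sum_kg_{i_k}\big(\kappa g(\xi_k)-C\big)\ge\kappa(hL+L^2/2)-O(\sqrt W).$$
Here $k$ runs over the positions of $\omega$, and $\xi_k$ is the suffix that follows position $k$.

*Phase 3.* Send full messages along $\omega_S(\ln W/\theta_S)$.

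In total, $\Gamma=L+O(\ln W)$ and $X=h$. Phase 2 and (11) give $T=W/\rho+O(\sqrt W\ln W)$. Lemma 6 gives $Y=O(1)$, so $\Delta=\Delta_0+O(\ln W)$ by (2).

The load is $\rho T-\Delta/G_*=W+O(\sqrt W\ln W)$. We correct it to $W$ by Lemma 2, with $\lambda=1+O(\ln W/\sqrt W)$. This changes the excess by $O(\ln W)$.

Finally, any schedule of excess $O(\sqrt W)$ has $d+X+\Gamma=O(\sqrt W)$, and (11) then forces $\Gamma=\Omega(\sqrt W)$. We have proved:

**Theorem 3.** *On every critical platform with overlap,*
$$T^*(W)=\frac W\rho+\frac1{\rho G_*}\sqrt{\frac{2(1-r^2)W}{\rho\kappa_A}}+O(\ln W).$$
*Every schedule of excess $O(\sqrt W)$ has $\Theta(\sqrt W)$ messages.*

Thus a worker rejected by the steady-state selection lowers the leading term of the excess by the factor $\sqrt{1-r^2}$. This factor depends on its bandwidth, but not on its speed or latency.

### 5.3 Compute-bound platforms

Here $S$ contains every worker, and (2) reads $\rho E=\sum_ib_i^n/G_i$.

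Send full messages along $\omega_S(\ln W/\theta_S)$. The load is an affine function of $d$. It is $O(\ln W)$ at $d=0$ by (7), and message 1 alone gives it a slope of at least $1/\max_iw_i$. So it equals $W$ for some $d=O(W)$, and Lemma 6 gives $E=O(1)$. Conversely, by Lemma 5(b), every schedule of bounded excess has $\Omega(\ln W)$ messages.

**Theorem 4.** *On every compute-bound platform with overlap, $T^*(W)-W/\rho$ has a finite limit $E_\infty$. For $0<\varepsilon<1$, some schedule with $O(\ln W+1/\varepsilon)$ messages has $T\le T^*(W)+\varepsilon$.*

*Proof.* Take an optimal schedule for $W$, with excess $E^*(W)$ and $n$ messages. Let $Q_j=\mathbb EM_{\xi_j}$ in (5), with $k=0$ and $l=n$. Since $|b^n|=O(1)$, we have $\sum_j|Q_ju|\le C_1$. If $n\ge n_0:=\lceil C_1/\varepsilon\rceil$, then some $j>n-n_0$ has $|Q_ju|\le\varepsilon$.

Let $W'\ge C_2/\varepsilon$, with $C_2$ large. Replace messages $1,\dots,j$ by full messages along $\omega_S(\ln W'/\theta_S)$, and keep the other letters and fractions. At $d=0$, the load is $O(\ln W'+1/\varepsilon)\le W'$ by (7). As above, it equals $W'$ for some $d=O(W')$.

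By Lemma 6, the credits after the new messages are at most $Cu$. The final credits are therefore at most $b^n+CQ_ju$, and the new excess is at most $E^*(W)+C\varepsilon$.

Since $n\to\infty$ with $W$, we get $\limsup E^*\le\liminf E^*+C\varepsilon$, so the limit exists. Taking $W'=W$ and rescaling $\varepsilon$ gives the second claim, unless $n<n_0$ or $W<C_2/\varepsilon$. In these two cases, the optimal schedule itself has $O(1/\varepsilon)$ messages. □

### 5.4 Arbitrarily small additive error

The excess is a small difference of two large numbers. However, (1) and (2) compute it using nonnegative coefficients only. We can therefore round multiplicatively, with the classical trimming technique for dynamic programs (see [14]).

**Theorem 5.** *Fix a platform with overlap. Given $W\ge2$ and $0<\varepsilon<1$, one can compute a schedule with $T\le T^*(W)+\varepsilon$. The number of arithmetic operations is polynomial in $\ln W$ and $1/\varepsilon$ if the platform is not critical, and in $W$ and $1/\varepsilon$ if it is critical. The degree of the polynomial is $O(p)$.*

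*Proof.* Let $\bar n=C(\ln W+1/\varepsilon)$, or $\bar n=C\sqrt W$ in the critical case. By Theorems 1–4, some *target* schedule is within $\varepsilon/2$ of the optimum, has at most $\bar n$ messages, and has excess $O(\bar n)$.

After $k$ messages, we record a state $z\in\mathbb R^{p+2}$ consisting of:

- the credits $b^k$;
- one plus the load sent so far;
- one plus the current value of the first and third terms of (2).

A message to $P_i$ acts by $z\mapsto((1-\tau)\mathrm{Id}+\tau\widetilde M_i)z+\ell_i$, for a fixed nonnegative matrix $\widetilde M_i$ and a fixed nonnegative vector $\ell_i$. At the end, $1+\rho E$ is a nonnegative linear form in $z$. From the first message on, all coordinates are at least $c$. In the target schedule, $d$ and all coordinates are at most $U=CW$.

Let $\eta>0$ be small. We try for $d$ the powers of $1+\eta$ in $[\eta,U]$. At each of $\bar n$ steps, we try every worker and every $\tau$ such that $\tau/(1-\tau)$ is a power of $1+\eta$ in $[\eta/U,U/\eta]$. After each step we discard the states with a coordinate above $2U$, and keep one state, with its schedule, in each cell of a geometric grid of ratio $1+\eta$. There are $O(\eta^{-1}\ln U)^{p+2}$ cells.

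For any $\tau$, some tried value either approximates both $\tau$ and $1-\tau$ within a factor $1+\eta$, or differs from $\tau$ by at most $2\eta/U$. In both cases, each coordinate of the next state changes by a factor $1+O(\eta)$. Rounding $d$ has the same effect on the state after the first message.

Nonnegative affine maps do not amplify coordinatewise relative errors. By induction, if $\bar n\eta$ is small, some kept state matches the final state of the target within a factor $1+O(\bar n\eta)$.

We rescale every kept schedule of positive load to load $W$ by Lemma 2, and return the best. For the matching state, $\lambda=1+O(\bar n\eta)$, while $E$ and $\Gamma$ are $O(\bar n)$. Its rescaled excess exceeds that of the target by $O(\bar n^2\eta)$. It suffices to take $\eta=c\varepsilon/\bar n^2$. □

By Theorem 3, the complexity in the critical case is polynomial in $1/\varepsilon$ and in the number of messages that must be listed.

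### 5.5 No overlap

Suppose now that a worker cannot compute during its own messages, latency included. It may pause its computation and resume it afterwards. Put $u_i=G_i/(G_i+w_i)$, and define $G_*$, $A$, $S$, $N$, $\rho$ and the three classes from these values as in Section 2.

The condition in the proof of Lemma 1 must now also count the later receptions of the worker. Accordingly, we subtract from $b_i^k$ the quantity $u_ig_i$ for each message $j\le k$ to $P_i$. With $i=i_k$, feasibility becomes $\alpha_kw_i\le b_i^{k-1}/u_i$, that is, $a_k\le b_i^{k-1}/(1-u_i)$.

We define $\tau_k$, full messages and $V_\omega$ with respect to this bound. Then (1) holds with
$$M_ib=b+\frac{b_i}{1-u_i}(u-e_i),$$
and with $g_i(u-u_ie_i)$ in place of $g_iu$. Equation (2) holds with $\Gamma/G_*$ replaced by $\widehat\Gamma=\sum_k\hat g_{i_k}$, where
$$\hat g_i=\frac{g_i}{G_*}+g_iu_i\max\Big(0,\frac1{G_i}-\frac1{G_*}\Big)>0.$$
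For a set $I$ of at least two workers, no restricted $M_i$ has a zero column. We can thus define $\hat\theta_I$ by (4), using these matrices and the letter costs $\hat g_i$.

**Theorem 6.** *Without overlap, every non-critical platform satisfies*
$$T^*(W)=\frac W\rho+\frac1\rho\Big(\frac1{\hat\theta_A}+\frac1{\hat\theta_S}\Big)\ln W+O(1).$$
*The term $1/\hat\theta_A$ is omitted on compute-bound platforms, and $1/\hat\theta_S$ is omitted if $S$ has at most one worker. On critical platforms, the optimal excess is $\Theta(\sqrt W)$.*

*Proof.* Let $I$ have at least two workers. This is true of $A$, since every $u_i<1$. Equation (3) is unchanged. The map $F_i$ now replaces $y_i$ by $(b_i+u_i\sum_{j\ne i}y_j)/(1-u_i)$. It is still order-preserving, it does not decrease $y$ along a run, and it yields $y_i\ge b_i$. So Lemma 3 holds. Lemma 4 holds for any positive letter costs.

Each source in Section 4.3 is now at most $q_ju_I$, and its entries sum to at least $cq_j$. Thus (5) holds with the new sources, (6) holds as an upper bound, and $u(I)Z$ in (7) is replaced by a quantity between $cZ$ and $u(I)Z$. The proofs of Lemmas 5 and 6 use nothing more. Both lemmas therefore hold, with the costs $\hat g_i$ in the exponents.

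In the regular case, repeat the proof of Theorem 1, starting from $\rho E\ge\widehat\Gamma+cD$. If $S$ is a singleton, omit the second inequality of (8), and let $\omega'$ be one full message, which gives $Y=0$.

In the compute-bound case with $p\ge2$, Lemma 5(b) gives
$$\rho E\ge\widehat\Gamma+cY\ge\frac{\ln W-\ln(1+Y)}{\hat\theta_S}+cY-C\ge\frac{\ln W}{\hat\theta_S}-C.$$
The first schedule of Section 5.3 attains this bound up to $O(1)$. For $p=1$, a single message has bounded excess.

In the critical case, (6) gives $T\le C(1+d+X+\Gamma)^2\le C(1+E)^2$. The matching bound $T^*(W)\le W/\rho+O(\sqrt W)$ is that of the periodic schedule in [6, Section 5.1]. □

## 6 Evaluating the rates

We return to the model with overlap.

### 6.1 Homogeneous platforms

Let all workers have parameters $g,G,w$, and put $\sigma=G/w$. In the proof of Lemma 3 with $b=u$, a message overwrites one entry of $y$ with $\sigma(1+|y|)$.

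Suppose that $y\ge y'$ up to a permutation. This remains true if we overwrite a smallest entry of $y$ and any entry of $y'$. The values written are nondecreasing, so the cyclic order always overwrites a smallest entry. It therefore maximizes $v$ among words of a given length. The values it writes satisfy
$$z_k=\sigma(1+z_{k-1}+\dots+z_{k-p}),\qquad z_k=0\quad(k\le0),$$
and $v=z_{k+1}/\sigma$ after $k$ letters.

If $p\sigma>1$, let $\lambda>1$ solve $\sigma(\lambda^{-1}+\dots+\lambda^{-p})=1$. The positive sequence $1+\delta z_k/\sigma$ satisfies the recurrence without its constant term, as does $\lambda^k$. By induction it is $\Theta(\lambda^k)$, so $\theta_A=(\ln\lambda)/g$.

If $p\sigma=1$, each term of the sequence $z_k-2\sigma k/(p+1)$ is the mean of the previous $p$. This sequence is bounded, so $\kappa_A=2/((p+1)g)$. Theorems 1, 3 and 4 now give:

**Theorem 7.** *For $p$ identical workers with overlap,*
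$$T^*(W)=\begin{cases}wW/p+O(1)&\text{if }pG<w,\\ GW+\sqrt{(p+1)gGW}+O(\ln W)&\text{if }pG=w,\\ GW+g\log_\lambda W+O(1)&\text{if }pG>w.\end{cases}$$

### 6.2 Heterogeneous platforms, a greedy order

Good words can be generated without any search. Fix $I$, and let $\psi(a)=(1-e^{-\delta a})/\delta$, or $\psi(a)=a$ if $\delta=0$. This function is strictly increasing.

Given a word, let $v_k$ and $\varphi_k$ be the values of $v$ and $\varphi$ on its prefix of length $k$. Give each worker a clock that starts at time $0$, and let the $k$-th letter reset the clock of $P_{i_k}$ at time $\varphi_{k-1}$.

Starting from $u$, the credit of $P_i$ after $k$ letters is $u_i(v_k-v_{j-1})$ if $i$ last occurred at position $j$, and $u_iv_k$ if it has not occurred. In both cases it equals $e^{\delta\varphi_k}u_i\psi(\mathrm{age}_i)$, where $\mathrm{age}_i$ is the reading of its clock at time $\varphi_k$. The credits sum to $e^{\delta\varphi_k}$. Hence
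$$\sum_iu_i\psi(\mathrm{age}_i)\le1\tag{12}$$
at all times, with equality just before each reset.

Call $\beta\in(0,\infty]^I$ *admissible* if $\sum_iu_i\psi(\beta_i)\le1$. Let $H(\beta)=\sum_ig_i/\beta_i$, and let $H_I$ be its infimum over admissible vectors. For instance, $H_I=(\sum_i\sqrt{g_iu_i})^2$ when $\delta=0$.

The *greedy order* for an admissible $\beta$ serves any worker with $\mathrm{age}_i\ge\beta_i$. Such a worker exists, by the equality in (12).

**Theorem 8.** *The prefixes of the greedy order give a family of rate $1/H(\beta)$. Moreover, $H_I/23\le1/\kappa_I\le H_I$, and $23$ can be replaced by $2$ when $u(I)\le1$.*

*Proof.* Let $\omega(t)$ be the longest prefix of cost at most $t$, so that $g(\omega(t))\ge t-\gamma$. By Lemma 3(c), the resets made by a suffix $\xi$ lie in an interval of length at most $\varphi(\xi)$. Those of $P_i$ are at least $\beta_i$ apart. So $g(\xi)\le\gamma+H(\beta)\varphi(\xi)$. This proves the first claim, and also $1/\kappa_I\le H_I$.

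Conversely, take any word $\omega$. Repeat its resets with period $\varphi(\omega)$, resetting all clocks between periods. Then (12) holds at all times. Charging $g_i$ for each reset of $P_i$, the cost per time unit is $R=(g(\omega)+\gamma)/\varphi(\omega)$. Since $\inf_\omega R=1/\kappa_I$, it suffices to bound $H_I$ in terms of $R$.

*Case $\delta\le0$.* We use the averaging argument familiar from warehouse lot sizing [2]. A clock reset $n_i$ times per period has mean age at least $\beta_i=\varphi(\omega)/(2n_i)$. As $\psi$ is convex and increasing, $\beta$ is admissible, and $H(\beta)=2R$.

*Case $\delta>0$.* Change the time unit so that $\delta\cdot\mathrm{age}$ becomes $\mathrm{age}$. This scales $R$ and $H_I$ equally. Now (12) reads $\sum u_ie^{-\mathrm{age}_i}\ge1$, and admissibility reads $\sum u_ie^{-\beta_i}\ge1$.

The cost incurred strictly before time $t$, minus $Rt$, is periodic. Put the origin at a minimum of this function. Then the resets in $[-a,0)$ cost at most $Ra$, for every $a>0$. Let $m_i$ be the mean of $e^{-\mathrm{age}_i}$ over $[-1,0)$, so that $\sum u_im_i\ge1$.

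Suppose first that $P_i$ is reset in $[-2,0)$. Let $n_i$ be its number of resets in $[-1,0)$, and let $y=1/(n_i+1)$. By concavity of $1-e^{-a}$, we have $m_i\le(1-e^{-y})/y\le e^{-y/3}$. Set $\beta_i=y/3$. These workers contribute $3\sum g_i(n_i+1)\le9R$ to $H(\beta)$.

Each other worker belongs to a class $j\ge1$, meaning that its last reset before $0$ lies in $[-2^{j+1},-2^j)$. It satisfies $m_i\le e^{1-2^j}$. If such workers exist, some class $j$ holds at least a fraction $2^{-j}$ of their sum $\sum u_im_i$. Set $\beta_i=2^j-1-j\ln2\ge2^j/7$ on this class, and $\beta_i=\infty$ on the other classes.

On the chosen class, $e^{-\beta_i}\ge2^jm_i$, so $\beta$ is admissible. This class contributes at most $2^{j+1}R\cdot7/2^j=14R$. In total, $H(\beta)\le23R$. □

Lemma 6 and the construction of Section 5.1 use only the rates of their families of words. On a regular platform, greedy orders with optimal thresholds therefore achieve the coefficient of $\ln W$ within a factor 23, whatever the number of workers.

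### 6.3 Heterogeneous latencies, aperiodic orders

Take two workers with $G_i=w_i=1$. This platform is regular, with $\rho=\delta=1$ and $S=N=\emptyset$. We have
$$M_1=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad M_2=\begin{pmatrix}1&1\\0&1\end{pmatrix},$$
and $e^{\varphi(\omega)}$ is the sum $\|M_\omega\|$ of the entries of $M_\omega$.

Let $n_1(\omega)$ count the letters 1 in $\omega$. Hare, Morris, Sidorov and Theys [12, Theorem 2.3 and Lemma 3.4] proved the following. For each $f\in(0,1/2)$ there are $\zeta\in(0,1]$ and $\varrho>1$ such that:

- the maximum of $(\zeta^{n_1(\omega)}\|M_\omega\|)^{1/n}$ over words of length $n$ tends to $\varrho$;
- if this quantity tends to $\varrho$ along the prefixes of an infinite word, then the frequency of 1 in those prefixes tends to $f$.

**Theorem 9.** *For every irrational $f\in(0,1/2)$, there are real latencies $g_1,g_2>0$ for which this platform has the following properties.*

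1. *$T^*(W)=W+\ln W+O(1)$.*
2. *In any sequence of schedules with $W\to\infty$ and $T\le W+(1+o(1))\ln W$, the proportion of messages sent to $P_1$ tends to $f$.*
3. *For each periodic activation order there is $\eta>0$ such that, for large $W$, every schedule following it has $T\ge W+(1+\eta)\ln W$, whatever its chunk sizes.*

*Proof.* Take $g_1=\ln(\varrho/\zeta)$ and $g_2=\ln\varrho$. For a word of length $n$,
$$\zeta^{n_1(\omega)}\|M_\omega\|/\varrho^n=e^{\varphi(\omega)-g(\omega)}.$$
So the maximum of $\varphi-g$ over such words is $o(n)$. Lemma 4 gives $\theta_A=\kappa_A=1$, and Theorem 1 gives item 1.

Let $\omega$ be the word of a schedule as in item 2. By (2), $E=d+g(\omega)$. By (6) and Lemma 3(a), $T\le E\,v(\omega)$. Hence
$$\varphi(\omega)\ge\ln W-\ln E\ge(1-o(1))g(\omega),$$
and the length of $\omega$ tends to infinity.

Let $\omega^1,\omega^2,\dots$ be a subsequence along which the proportion of 1 converges, say to $f'$. Form the infinite word $(\omega^1\pi)^{m_1}(\omega^2\pi)^{m_2}\cdots$. Choose $m_j$ so large that the earlier blocks and the word $\omega^{j+1}\pi$ together are at most $1/j$ times as long as block $j$.

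Every prefix consists of complete copies of words $\omega^j\pi$, followed by a remainder of relative length $o(1)$. By Lemma 3 and (4), the prefixes satisfy $(1-o(1))g\le\varphi\le g+\gamma$. By [12], their frequency of 1 tends to $f$. At the ends of the blocks it tends to $f'$, so $f'=f$. This proves item 2.

A periodic order has a rational frequency, so item 3 follows from item 2. □

## 7 Conclusion

We have determined the second-order term of the optimal makespan on every fixed star with positive latencies, overlap and unlimited buffers. For large loads, this answers the design questions raised in [6]:

- **Number of messages.** To come within a constant of the optimum, $\Theta(\ln W)$ messages are necessary and sufficient, except on critical platforms, which need $\Theta(\sqrt W)$.
- **Chunk sizes.** On regular platforms, geometric behavior is forced, with separate rates for the beginning and the end of the execution.
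- **Resource selection.** On regular platforms, all but $O(1)$ of the messages in the first half go to $S$, while the final phase draws on $A$. On critical platforms, a worker rejected by the steady-state solution still helps.
- **Activation order.** Every periodic order can miss the optimal logarithmic coefficient, even with two workers. On regular platforms, a greedy order is always within a universal factor of it.

Our error terms depend on the platform and are not claimed to be uniform near criticality. The algorithm of Theorem 5 is exponential in $p$. Two questions are left open: the constant for critical platforms without overlap, and the effect of limited buffers, since near-optimal schedules on regular platforms contain chunks of size $\Theta(W)$.

## References

[1] E. Altman, B. Gaujal, and A. Hordijk. Balanced sequences and optimal routing. *Journal of the ACM*, 47(4):752–775, 2000.

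[2] S. Anily. Multi-item replenishment and storage problem (MIRSP): heuristics and bounds. *Operations Research*, 39(2):233–243, 1991.

[3] H. Bast. On scheduling parallel tasks at twilight. *Theory of Computing Systems*, 33:489–563, 2000.

[4] O. Beaumont, L. Carter, J. Ferrante, A. Legrand, and Y. Robert. Bandwidth-centric allocation of independent tasks on heterogeneous platforms. In *IPDPS 2002*. IEEE Computer Society Press, 2002.

[5] O. Beaumont, H. Casanova, A. Legrand, Y. Robert, and Y. Yang. Scheduling divisible loads on star and tree networks: results and open problems. *IEEE Trans. Parallel and Distributed Systems*, 16(3):207–218, 2005.

[6] O. Beaumont, A. Legrand, and Y. Robert. Optimal algorithms for scheduling divisible workloads on heterogeneous systems. Research Report 2002-36, LIP, ENS Lyon, 2002.

[7] V. Bharadwaj, D. Ghose, V. Mani, and T. G. Robertazzi. *Scheduling Divisible Loads in Parallel and Distributed Systems*. IEEE Computer Society Press, 1996.

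[8] V. D. Blondel, J. Theys, and A. A. Vladimirov. An elementary counterexample to the finiteness conjecture. *SIAM J. Matrix Analysis and Applications*, 24(4):963–970, 2003.

[9] T. Bousch and J. Mairesse. Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. *J. American Mathematical Society*, 15(1):77–111, 2002.

[10] M. Drozdowski and M. Lawenda. Multi-installment divisible load processing in heterogeneous distributed systems. *Concurrency and Computation: Practice and Experience*, 19(17):2237–2253, 2007.

[11] M. Gallet, Y. Robert, and F. Vivien. Scheduling multiple divisible loads on a linear processor network. Research Report RR-6235, INRIA, 2007. arXiv:0706.4038.

[12] K. G. Hare, I. D. Morris, N. Sidorov, and J. Theys. An explicit counterexample to the Lagarias–Wang finiteness conjecture. *Advances in Mathematics*, 226:4667–4701, 2011. arXiv:1006.2117.

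[13] G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 22:379–381, 1960.

[14] G. J. Woeginger. When does a dynamic programming formulation guarantee the existence of a fully polynomial time approximation scheme (FPTAS)? *INFORMS J. Computing*, 12(1):57–74, 2000.

[15] Y. Yang and H. Casanova. Extensions to the multi-installment algorithm: affine costs and output data transfers. Technical report, University of California, San Diego, 2003.

[16] Y. Yang, H. Casanova, M. Drozdowski, M. Lawenda, and A. Legrand. On the complexity of multi-round divisible load scheduling. Research Report RR-6096, INRIA, 2007.

[17] Y. Yang, K. van der Raadt, and H. Casanova. Multiround algorithms for scheduling divisible loads. *IEEE Trans. Parallel and Distributed Systems*, 16(11):1092–1102, 2005.
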